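# A PRIMAL PROOF OF THE VALUE-OF-DATA CONDITION FOR TWO-STAGE LIKELIHOOD ROBUST LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Love and Bayraksan gave a condition under which one more observation lowers the optimal value of a two-stage likelihood robust linear program with finitely many scenarios and a fixed relative likelihood parameter. We give a short proof that replaces their dual calculation with one derivative and one reweighting of a probability vector. It also yields a weaker sufficient condition: the worst-case probability of the observed scenario need only lie below its empirical frequency. We assume that the optimal value is less than the largest scenario cost at the optimal decision. This follows from the original condition and the positive multiplier used in the original proof, and it cannot be dropped. Under the same assumptions, the argument extends to batches of observations.

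## 1 INTRODUCTION AND MOTIVATION

Likelihood robust optimization, introduced by Wang, Glynn, and Ye (2010), protects a decision against every distribution under which the observed data are sufficiently likely. It belongs to the family of $\phi$-divergence models studied by Ben-Tal et al. (2013). Love and Bayraksan (2013) developed the two-stage likelihood robust linear program (LRLP-2) and asked when a further observation reduces its optimal value. Their Proposition 2, which we take as their main result, gives the following answer. Suppose that scenario $\hat\omega$ has occurred $N_{\hat\omega}$ times in $N$ observations and has worst-case probability $p_{\hat\omega}$. Then observing it again reduces the optimal value if

$$\frac{N_{\hat\omega}}{N}>\frac{N+1}{N}\,p_{\hat\omega}. \tag{1}$$

Their proof dualizes the inner maximization and evaluates the new dual objective at the old solution. It then estimates the increment of $N\log N$ and returns to probabilities through the Karush-Kuhn-Tucker (KKT) conditions. It takes the multiplier of the likelihood constraint to be positive.

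Love and Bayraksan (2016) extend the analysis to general $\phi$-divergences. As we recall that work, its proof is also dual and gives (1) again in the likelihood case; we have not rechecked its text. Other approaches value data by an expected saving; see Bertsimas, Gupta, and Kallus (2014) and Aigner et al. (2026).

This paper contributes (i) a proof of the result above that needs no dual problem and no estimate of $N\log N$, (ii) the removal of the factor $(N+1)/N$ from (1), and (iii) a version for several new observations. All three hold under the nondegeneracy condition (3) below, which we show is implied by the original hypotheses.

Two ingredients come from earlier work. Holding the first-stage decision fixed while the data change is the starting point of Love and Bayraksan (2013). Inequality (6) below is the standard first-order property of the reverse information projection; see Li (1999, Theorem 4.3) and Larsson, Ramdas, and Ruf (2024). We derive it in one line. Our addition is to evaluate the *new* likelihood at the vector that this inequality supplies. We know of no earlier proof of the result along these lines.

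Section 2 states the model, and Section 3 contains the main proof and its consequences. Section 4 recovers the convergence result of Love and Bayraksan (2013) from a classical inequality. Section 5 concludes.

## 2 LRLP-2 FORMULATION

Let $X=\{\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge0\}$ be the first-stage feasible set. The total cost in scenario $\omega=1,\dots,n$ is

$$f_\omega(\mathbf x)=\mathbf{cx}+h^\dagger_\omega(\mathbf x),$$

where $h^\dagger_\omega(\mathbf x)$ is the optimal value of the second-stage linear program. We assume these costs are finite on $X$ and use no other property of them.

Scenario $\omega$ has been observed $N_\omega\ge0$ times, and $N=\sum_\omega N_\omega\ge1$. Let $\Delta$ be the probability simplex in $\mathbb R^n$. For a nonnegative vector $q$, define the likelihood

$$\ell(q)=\prod_{\omega:\,N_\omega>0}q_\omega^{N_\omega}.$$

Its maximum over $\Delta$ is attained at the empirical distribution $\hat p_\omega=N_\omega/N$. For a fixed relative likelihood parameter $0<\gamma'\le1$, the ambiguity set and the optimal value of LRLP-2 are

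$$\mathcal P=\{q\in\Delta:\ \ell(q)\ge\gamma'\ell(\hat p)\},\qquad z_N=\inf_{\mathbf x\in X}\ \max_{q\in\mathcal P}\ \sum_\omega q_\omega f_\omega(\mathbf x). \tag{2}$$

We suppose that this problem has been solved. Let $\mathbf x^*$ be an optimal decision and write $f=(f_\omega(\mathbf x^*))_\omega$. Let $p\in\mathcal P$ be any worst-case distribution for $\mathbf x^*$, so that $p\cdot f=z_N$. Since $\ell(p)>0$, we have $p_\omega>0$ whenever $N_\omega>0$.

After one more observation of $\hat\omega$, the likelihood and the ambiguity set become

$$\ell^+(q)=q_{\hat\omega}\,\ell(q),\qquad \mathcal P^+=\{q\in\Delta:\ \ell^+(q)\ge\gamma' M\},\qquad\text{where } M=\max_\Delta\ell^+>0.$$

Replacing $\mathcal P$ by $\mathcal P^+$ in (2) defines $z_{N+1}$.

We call the solution *nondegenerate* if

$$z_N<\max_\omega f_\omega. \tag{3}$$

When every scenario has been observed, this says only that the scenario costs at $\mathbf x^*$ are not all equal.

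## 3 THE VALUE OF DATA

### 3.1 A Sufficient Condition for a Decrease in Cost

We show that the new observation excludes every distribution under which $\mathbf x^*$ costs at least $z_N$.

**Proposition 1** *Suppose that (3) holds. An additional observation of $\hat\omega$ gives $z_{N+1}<z_N$ and $p\notin\mathcal P^+$ whenever*

$$p_{\hat\omega}<\frac{N_{\hat\omega}}{N}. \tag{4}$$

*Proof.* Let $C=\{q\in\Delta:\ q\cdot f\ge z_N\}$, a convex set containing $p$. It suffices to show that $C$ and $\mathcal P^+$ are disjoint, because $\mathcal P^+$ is compact and then $z_{N+1}\le\max_{q\in\mathcal P^+}q\cdot f<z_N$.

No $q\in C$ has $\ell(q)>\gamma'\ell(\hat p)$. Otherwise, mixing $q$ with a small weight on the costliest scenario would give a member of $\mathcal P$ whose expected cost exceeds $z_N$, by (3). Since $p\in C\cap\mathcal P$, it follows that

$$\ell(p)=\gamma'\ell(\hat p)=\max_C\ell. \tag{5}$$

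Fix $q\in C$. Put $r_\omega=q_\omega\hat p_\omega/p_\omega$ if $N_\omega>0$, and $r_\omega=0$ otherwise. By (5), the derivative of $\log\ell$ at $p$ in the direction $q-p$ is nonpositive:

$$0\ \ge\sum_{\omega:\,N_\omega>0}N_\omega\,\frac{q_\omega-p_\omega}{p_\omega}=N\Big(\sum_\omega r_\omega-1\Big). \tag{6}$$

Thus $r$ has total mass at most one. As $\ell^+$ is nondecreasing in each coordinate, $\ell^+(r)\le M$. By (4), $N_{\hat\omega}>0$, so $\ell^+$ is a monomial in the observed coordinates. Using (5), we obtain

$$\ell^+(q)=\frac{\ell^+(p)}{\ell^+(\hat p)}\,\ell^+(r)=\gamma'\,\frac{p_{\hat\omega}}{\hat p_{\hat\omega}}\,\ell^+(r)\le\gamma'\,\frac{p_{\hat\omega}}{\hat p_{\hat\omega}}\,M<\gamma'M. \tag{7}$$

Hence $q\notin\mathcal P^+$. $\square$

### 3.2 Relation to the Original Condition

Love and Bayraksan (2013, equation (12)) specify the worst-case distribution through multipliers $\lambda^*>0$ and $\mu^*$. With denominators cleared, their formula is

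$$p_\omega\big(\mu^*-h^\dagger_\omega(\mathbf x^*)\big)=\lambda^*N_\omega\quad\text{for all }\omega. \tag{8}$$

We use this formula only to check that (3) adds nothing to their hypotheses.

**Corollary 2** (Love and Bayraksan 2013, Proposition 2) *If the worst-case distribution is given by (8) with $\lambda^*>0$, and $\hat\omega$ satisfies (1), then $z_{N+1}<z_N$.*

*Proof.* Condition (1) implies (4). If (3) failed, $h^\dagger_\omega(\mathbf x^*)$ would be constant on the support of $p$. Then (8) would make $p_\omega$ proportional to $N_\omega$, so $p=\hat p$, contradicting (4). Proposition 1 therefore applies. $\square$

Some nondegeneracy is necessary. If all scenarios have the same cost function, then every member of $\mathcal P$ is a worst-case distribution, and no observation changes the optimal value. When (3) fails, we still have the weak inequality $z_{N+1}\le\max_\omega f_\omega=z_N$.

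Condition (4) is strictly weaker than (1). To see this, take two scenarios with costs $0$ and $1$ for every decision. Let $N_1=N_2=1$ and $\gamma'=1-\varepsilon^2$, where $0<\varepsilon<1/3$. Then

$$p=\Big(\frac{1-\varepsilon}{2},\ \frac{1+\varepsilon}{2}\Big),\qquad z_2=\frac{1+\varepsilon}{2}<\frac23.$$

Neither scenario satisfies (1), but the first satisfies (4).

The same example shows that (4) cannot be relaxed to $p_{\hat\omega}<\kappa\hat p_{\hat\omega}$ for any universal constant $\kappa>1$. The ratio $p_2/\hat p_2=1+\varepsilon$ can be arbitrarily close to one. Yet observing the second scenario gives $z_3\ge2/3>z_2$, because $\mathcal P^+$ contains the new empirical distribution.

Finally, if (3) holds and $\gamma'<1$, then (5) gives $p\ne\hat p$, so at least one scenario satisfies (4). By contrast, Love and Bayraksan (2013, Section 7.2) report that no scenario in their water allocation problem satisfies (1) once $\gamma'$ is close enough to one.

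### 3.3 Several Additional Observations

A batch of observations lowers the cost if it is less likely under the worst-case distribution than under the empirical one. Its members need not satisfy (4) individually.

**Proposition 3** *Suppose that (3) holds and that $\omega_1,\dots,\omega_k$ are added to the sample, with $\gamma'$ unchanged. If $\prod_{j}p_{\omega_j}<\prod_{j}\hat p_{\omega_j}$, then the new optimal value satisfies $z_{N+k}<z_N$.*

*Proof.* The hypothesis forces $N_{\omega_j}>0$ for every $j$. Repeat the proof of Proposition 1 with $\ell^+(q)=\ell(q)\prod_jq_{\omega_j}$ and the corresponding $M$ and $\mathcal P^+$. Relations (5) and (6) are unchanged. In (7), the ratio $p_{\hat\omega}/\hat p_{\hat\omega}$ becomes $\prod_j(p_{\omega_j}/\hat p_{\omega_j})<1$. $\square$

## 4 ASYMPTOTIC ANALYSIS OF LRLP-2

Proposition 3 of Love and Bayraksan (2013) states that the ambiguity set shrinks to the true distribution $p^{\rm true}$. This also has a short proof, which does not need (3). The argument is the classical comparison of Hellinger distance with Kullback-Leibler divergence (Tsybakov 2009, Section 2.4), and we claim no novelty for it.

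**Proposition 4** *Every $q\in\mathcal P$ satisfies*

$$\max_\omega|q_\omega-\hat p_\omega|\le2\sqrt{\frac{\log(1/\gamma')}{N}}.$$

*Hence, for fixed $\gamma'\in(0,1]$, we have $\max_{q\in\mathcal P}\max_\omega|q_\omega-p^{\rm true}_\omega|\to0$ along every sample path on which $\hat p\to p^{\rm true}$.*

*Proof.* The definition of $\mathcal P$ and the inequality $-\log t\ge1-t$ give

$$\frac1N\log\frac1{\gamma'}\ \ge\ -2\sum_{\omega:\,N_\omega>0}\hat p_\omega\log\sqrt{\frac{q_\omega}{\hat p_\omega}}\ \ge\ 2-2\sum_\omega\sqrt{q_\omega\hat p_\omega}\ =\ \sum_\omega\big(\sqrt{q_\omega}-\sqrt{\hat p_\omega}\big)^2.$$

The first claim follows because $|a-b|\le2|\sqrt a-\sqrt b|$ for $a,b\in[0,1]$. The second follows from the triangle inequality. $\square$

## 5 CONCLUSION AND FUTURE WORK

At a nondegenerate solution of LRLP-2, with $\gamma'$ fixed, observing a scenario whose worst-case probability is below its empirical frequency lowers the optimal value. The proof reweights each distribution in $C$ by $\hat p/p$ and compares the result with the new maximum likelihood. It recovers the condition of Love and Bayraksan (2013) and improves it.

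We have proved only sufficiency, and the argument does not measure any further saving from changing the first-stage decision. It also relies on the product form of the likelihood. Finding comparable primal proofs for other $\phi$-divergences is left for future work.
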